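# LSQ with Rare Snapshots: Logarithmically Many Dispatchers Keep the Backlog Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known backlog bound for Local Shortest Queue (LSQ) load balancing grows with the number of dispatchers and with the age of their views. We ask whether more dispatchers can instead compensate for older views.

We consider a fixed set of heterogeneous servers with light-tailed service and spare capacity $\epsilon$, fed by $m$ dispatchers with equal Poisson loads. Each dispatcher takes a snapshot of all queues at independent geometric intervals of mean $\tau$, and routes to the shortest queue of that snapshot until the next one. No dispatcher knows the service rates.

We prove that the mean backlog is at most $C_\epsilon(1+\tau e^{-c\epsilon m})$. If the total load is at least the rate of the fastest server, it is also at least $c_\epsilon\sqrt\tau\,e^{-C\epsilon m}$. In that case $\Theta(\epsilon^{-1}\log\tau)$ dispatchers are necessary and sufficient for bounded backlog as $\tau\to\infty$. For large $\tau$ and $\epsilon\le1/(\tau\log\tau)$, the mean gap between the longest and shortest queues has exact order $\sqrt\tau+\tau/m$. Finally, if an even split overloads some server, then adding forwarded jobs to the local views makes the backlog diverge as the message rate vanishes, however many dispatchers there are.

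## I. Introduction

**Background.** In the LSQ family of Vargaftik, Keslassy and Orda [1], each dispatcher routes to the server that looks shortest in its own outdated view. They prove stability whenever the views have bounded expected error, even with heterogeneous servers of unknown rates. With $m$ dispatchers, mean refresh interval $\tau$ and spare capacity $\epsilon$, their bound on the mean backlog is $O(m\tau/\epsilon)$.

This bound counts every additional dispatcher as another source of error. The simulations in [1] point to an opposing effect: dispatchers with different views herd less. We ask how far that effect goes. *Can the number of dispatchers substitute for the freshness of their information?*

Avoiding herds is not enough, because an even split may overload the slow servers. The dispatchers must find a feasible split and hold it, although none of them knows a service rate or remembers more than its latest view.

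**Related work.** Zhou, Shroff and Wierman [2] prove heavy-traffic optimality for a class containing LSQ, with the update probability held fixed. Goren, Vargaftik and Moses [3] reduce herding by designing the routing probabilities. For one dispatcher and heterogeneous servers, stability is possible at any positive message rate [4]. In that setting, heavy-traffic optimality survives update intervals of length $o(\epsilon^{-1/2})$ [5]. The policies of [6], [7] use the service rates to cope with sparse or delayed information.

The closest result is due to van der Boor, Borst and van Leeuwaarden [8]. For one dispatcher and many identical servers, they show that synchronous updates keep the waiting time bounded as the update rate vanishes. Their policy then resembles round robin, a mechanism that fails when an even split is infeasible (Section VI). Mitzenmacher [9] identified herding under old information and observed that random ages soften it. Fischer and Vöcking [10] study the related oscillations in routing games. We know of no earlier result on how many dispatchers are needed to offset a given staleness.

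We use averaging in the manner of Hunt and Kurtz [11], exponential drift bounds as in Hajek [12], and stationary drift identities as in Eryilmaz and Srikant [13]. Our energy function is in the spirit of passivity arguments for best-response dynamics [14].

**Contributions.** All results concern the model of Section II: a fixed set of servers, light-tailed service and equal Poisson loads. Dispatchers take full snapshots at independent geometric times and, except in the last result, do not increment their views.

*Backlog bound.* At each fixed load, we replace the order $m\tau$ by $1+\tau e^{-c\epsilon m}$. With enough dispatchers and $\tau\to\infty$, the queue lengths converge to those of a stable weighted-random policy (Theorem 1).

*Number of dispatchers.* When the load is at least the rate of the fastest server, the order $\epsilon^{-1}\log\tau$ is also necessary (Theorem 2).

*Heavy traffic.* For large $\tau$ and $\epsilon\le1/(\tau\log\tau)$, the mean spread of the queues is $\Theta(\sqrt\tau+\tau/m)$ (Theorem 3).

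*Local increments.* The policies in [1] add forwarded jobs to the local view, which was found empirically to help. When an even split overloads a server, doing so forces a backlog of order at least $\tau/m$ once this ratio is large (Proposition 1).

## II. System model

There are $n\ge2$ servers and $m\ge1$ dispatchers.

**Time slots.** In each slot, jobs arrive and are routed, then servers work, and then views may be refreshed.

**Dispatchers.** Each dispatcher receives a Poisson number of jobs per slot, with mean $\lambda/m$.

**Servers.** Server $i$ can complete $s_i(t)$ jobs in slot $t$. These variables are i.i.d. over time, take values in $\mathbb N=\{0,1,\dots\}$, are not constant, and have mean $\mu_i$ and a finite exponential moment. All arrival and service variables are independent. We write $\mu_\Sigma$, $\mu_{\min}$ and $\mu_{\max}$ for the sum, minimum and maximum of the rates.

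Let $\xi_i(t)$ be the number of jobs routed to server $i$ minus $s_i(t)$. The queue lengths obey
$$Q(t+1)=[Q(t)+\xi(t)]^+=Q(t)+\xi(t)+U(t),\tag{1}$$
where the unused service $U(t)\ge0$ satisfies $U(t)\cdot Q(t+1)=0$. The *backlog* is $W=\sum_iQ_i$.

Let $N(t)$ be the total number of arrivals plus $\sum_is_i(t)$. It is independent of the past, and it bounds the $\ell_1$ norms of $\xi(t)$, $U(t)$ and $Q(t+1)-Q(t)$.

**Admissibility.** We assume $\lambda>0$ and $\epsilon=\mu_\Sigma-\lambda>0$.

**Conventions.** Positive constants $c,C$ depend only on $n$ and the service distributions. Constants $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$. None depends on $m$ or $\tau$, and all may change from line to line. The norm $|\cdot|$ is Euclidean. A prime on a state variable denotes its value one slot later.

## III. LSQ with snapshots

### A. The policy

**Definition 1 (LSQ-Snapshot).** Fix $\tau\ge2$ and let $\delta=1/\tau$. At the end of each slot, each dispatcher independently refreshes its whole view with probability $\delta$. It then picks a shortest queue uniformly at random and routes all its jobs there until its next refresh.

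This is an LSQ policy with stochastic updates, in which ties are broken once per view. It samples $nm/\tau$ queue lengths per slot on average.

Let $x_i(t)$ be the fraction of dispatchers that point to server $i$, so that $x(t)$ lies in the probability simplex $\Delta$. The pair $(Q,x)$ is a Markov chain. It has a stationary distribution (Lemma 3), and our steady-state statements hold for every such distribution. Put
$$v(x)=\lambda x-\mu,\qquad v(t)=v(x(t)).$$
Thus $v(t)$ is the conditional mean of $\xi(t)$, and $\sum_iv_i=-\epsilon$. We call $-v_i$ the *slack* of server $i$.

Let $b(z)$ be the uniform distribution on $\arg\min_iz_i$. Then
$$x(t+1)=x(t)+\delta\big(b(Q(t+1))-x(t)\big)+\chi(t),\tag{2}$$
where $\chi(t)$ has mean zero given the past and $Q(t+1)$. Under this conditioning, each dispatcher independently changes $mx_i$ by at most one, and does so with probability at most $\delta$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the conditional moment generating function satisfies
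$$\mathbb E\,e^{\theta m\chi_i(t)}\le e^{\theta^2m\delta},\qquad|\theta|\le1.\tag{3}$$

### B. A weighted-random fixed point

If $x$ is frozen, the queues evolve independently, as if each job chose server $i$ with probability $x_i$. Call this policy $WR(x)$. A weighted-random policy serves as a proof device in [1]. Here one appears as the limit of LSQ itself.

Let $P_x$ be the kernel of $WR(x)$ on the compact space $\Omega=(\mathbb N\cup\{\infty\})^n$, where infinite coordinates stay infinite. Let $\bar U(z,x)$ be the mean unused service from state $z$. Both $\bar U$ and $P_xf(z)$, for continuous $f$, are continuous in $(z,x)$.

Let $\pi_x$ be the product law whose $i$th marginal is the supremum of the random walk that starts at zero and has steps $\xi_i$. This marginal is the stationary queue length if $v_i(x)<0$, and is the point mass at $\infty$ otherwise. Some coordinate is always finite, so we may define
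$$\phi(x)=\int b\,d\pi_x .$$

**Lemma 1.**

(a) $\pi_x$ is the only $P_x$-invariant law $\nu$ on $\Omega$ such that $\int\bar U_i(z,x)\,\nu(dz)=-v_i(x)$ whenever $v_i(x)<0$.

(b) The map $\phi$ has a unique fixed point $x^\circ$, and $v_i(x^\circ)<0$ for all $i$. Every solution of $\dot x=\phi(x)-x$ in $\Delta$ satisfies $|x(t)-x^\circ|\le2e^{-t}$.

*Proof.* Appendix A.

We also need two estimates for a single queue.

**Lemma 2.**

(a) There is $c_0>0$, independent of $\epsilon$, with the following property. Let $0<g\le\mu_\Sigma$ and $\alpha=c_0g$. If $v_i(x)\le-g$, then $\pi_x(z_i\ge j)\le e^{-\alpha j}$. If $\sigma$ is a stopping time and $v_i(t)\le-g$ for all $t<\sigma$, then from any initial state
$$\mathbb E\big[e^{\alpha Q_i(t)};\,t\le\sigma\big]\le e^{\alpha(Q_i(0)-gt/2)}+\frac1{1-e^{-\alpha g/2}}.\tag{4}$$

(b) For an integer $J\ge1$, let $h_J(y)=y^2$ for $y\le J$ and $h_J(y)=2Jy-J^2$ for $y>J$. If $-\mu_i/2\le v_i(x)\le0$, then for $z\in\mathbb N^n$
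$$\mathbf 1\{z_i<J\}\le C\big(2J|v_i(x)|+P_xh_J(z_i)-h_J(z_i)\big).\tag{5}$$

*Proof.* Appendix B.

### C. Backlog of LSQ-Snapshot

**Theorem 1.** There is $c>0$, independent of $\epsilon$, such that for all $m\ge1$ and $\tau\ge2$, in steady state,
$$\mathbb EW\le(\mathbb EW^2)^{1/2}\le C_\epsilon\big(1+\tau e^{-c\epsilon m}\big).\tag{6}$$
If $\epsilon$ is fixed, $\tau\to\infty$ and $m\ge(c\epsilon)^{-1}\log\tau$, then $x\to x^\circ$ in probability. Moreover, the law of $Q$ converges to $\pi_{x^\circ}$, and $\mathbb EW$ converges to the mean backlog of $WR(x^\circ)$.

*Proof.* We show that the dispatchers reach a feasible split in $O(\tau)$ slots, and that they then rarely lose it. Write $L=\min\{m,\tau\}$. We start with a crude tail bound.

**Lemma 3.** A stationary distribution exists. There is $K_\epsilon$ such that every stationary distribution satisfies
$$\mathbb P\big(|Q|\ge(K_\epsilon+y)\tau\big)\le C_\epsilon e^{-c_\epsilon Ly},\qquad y\ge0.$$

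*Proof.* Appendix C.

Next we measure both time and queue lengths in units of $\tau$. A *fluid solution* is a Lipschitz path $(q,x)$ in $\mathbb R_+^n\times\Delta$, together with a measurable path $\beta$ in $\Delta$, such that almost everywhere:

- **(F1)** $\dot x=\beta-x$, and $\beta$ is supported on $\arg\min_iq_i$.
- **(F2)** $\dot q_i\ge v_i(x)$, with equality when $q_i>0$.
- **(F3)** $\beta=\phi(x)$ when $q=0$.

**Lemma 4.** For all $K,\theta>0$ there is $T=T(K,\theta,\epsilon)$ such that every fluid solution with $|q(0)|\le K$ satisfies $q(t)=0$ and $|x(t)-x^\circ|\le\theta/2$ at all times $t\ge T$ in its domain.

*Proof.* Appendix D.

**Lemma 5.** Let $K,\theta,T$ be as in Lemma 4. From any state with $|Q|\le K\tau$, with probability at least $1-C_\epsilon e^{-c_\epsilon L}$,
$$|Q(t)|\le\theta\tau\quad\text{and}\quad|x(t)-x^\circ|\le\theta\qquad\text{for all }T\tau\le t\le(T+2)\tau.$$
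Here the constants also depend on $K$ and $\theta$.

*Proof.* Appendix E.

Lemma 5 gives no control on how its exponent depends on $\epsilon$. To obtain the exponent $c\epsilon$, we use the fact that a server with little slack is seldom the shortest.

**Lemma 6.** There are $\eta,\kappa\in(0,1)$, independent of $\epsilon$, and functions $G_i$ on $\mathbb N^n$ with $|G_i(z)|\le C_\epsilon(1+|z|^2)$, such that
$$b_i(z)-x_i+\kappa\le G_i(z)-P_xG_i(z)\tag{7}$$
whenever $\max_kv_k(x)\le0$ and $v_i(x)\ge-\eta\epsilon$. Moreover, $\max_iv_i(x^\circ)<-\eta\epsilon$.

*Proof.* Appendix F.

Define the set of states
$$\mathcal C=\big\{(Q,x):\ |Q|\le\tau^{1/8},\ \max_iv_i(x)<-\eta\epsilon\big\}.$$

**Lemma 7.** Let $\sigma$ be the first time at which $\max_iv_i>-\eta\epsilon/2$. From any state in $\mathcal C$, and for any $T>0$,
$$\mathbb P(\sigma\le T\tau)\le C_{\epsilon,T}\big(e^{-c\epsilon m}+\tau^{-4}\big).$$

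*Proof.* Appendix G.

We now combine the lemmas. By Lemma 3, choose $K$ such that $\mathbb P(|Q|>K\tau)\le C_\epsilon e^{-L}$ in steady state. Choose $\theta\le\eta\epsilon/2$ so small that $|x-x^\circ|\le\theta$ implies $\max_iv_i(x)<-\eta\epsilon$. Take $T$ from Lemma 4, and put $t_1=\lceil T\tau\rceil$ and $t_2=\lfloor(T+2)\tau\rfloor$. Then $t_2-t_1\ge\tau$.

Apply (4) from time $t_1$ with $g=\eta\epsilon$, stopping when $|x-x^\circ|>\theta$. It shows that, on the event of Lemma 5, each $Q_i(t_2)$ has an exponential moment bounded by $C_\epsilon$. Hence, from any state with $|Q|\le K\tau$, the state at time $t_2$ is outside $\mathcal C$ with probability at most $C_\epsilon(e^{-c_\epsilon m}+\tau^{-4})$.

Run the stationary chain and make $k=\lceil1/c_\epsilon\rceil$ consecutive such attempts. The probability that some attempt starts with $|Q|>K\tau$ is at most $kC_\epsilon e^{-L}$. By the Markov property, the hitting time $\rho$ of $\mathcal C$ therefore satisfies
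$$\mathbb P(\rho>kt_2)\le C_\epsilon\big(e^{-m}+\tau^{-4}\big).$$

Let $t_3=kt_2+\lceil\tau\rceil$. Let $\mathcal G$ be the event that $\rho\le kt_2$ and that $\max_iv_i(t)\le-\eta\epsilon/2$ for $\rho\le t\le t_3$. Lemma 7 and the strong Markov property give
$$\mathbb P(\mathcal G^c)\le C_\epsilon\big(e^{-c\epsilon m}+\tau^{-4}\big).$$

On $\mathcal G$ we have $t_3-\rho\ge\tau$ and $|Q(\rho)|\le\tau^{1/8}$. So (4), applied from time $\rho$ with $g=\eta\epsilon/2$, gives $\mathbb E[W(t_3)^2;\mathcal G]\le C_\epsilon$. Lemma 3 gives $\mathbb EW^4\le C_\epsilon\tau^4$. By Cauchy–Schwarz,
$$\mathbb EW^2\le C_\epsilon+C_\epsilon\tau^2\big(e^{-c\epsilon m/2}+\tau^{-2}\big),$$
which is (6) after renaming $c$.

In the stated limit $L\to\infty$, so Lemmas 3 and 5, with $\theta$ arbitrary, give $x\to x^\circ$ in probability. By (6), $\mathbb EW^2$ stays bounded, so the laws of $Q$ are tight and $W$ is uniformly integrable. Every limit law is $P_{x^\circ}$-invariant on $\mathbb N^n$, and therefore equals $\pi_{x^\circ}$. ∎

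## IV. Necessary number of dispatchers

A lower bound needs a condition on the load, since for $\lambda<\mu_{\min}$ no split can overload a server.

**Theorem 2.** If $\lambda\ge\mu_{\max}$, then for all $m\ge1$ and $\tau\ge2$, in steady state,
$$\mathbb EW\ge c_\epsilon\sqrt\tau\,e^{-C\epsilon m}.$$

*Proof.* We exhibit a run of $O(1+\epsilon m)$ refreshes that uses up the slack of one server.

Arrivals exceed the total service in a slot with probability at least $c_\epsilon$, so $\mathbb EW\ge c_\epsilon$. Since $m^2e^{-\epsilon m}\le C_\epsilon$, we may assume $\tau\ge C_\epsilon m^4$ with $C_\epsilon$ as large as needed. Put $\ell=\lfloor\tau/m\rfloor$.

*A server without slack.* From any state with $v_k\ge-\ell^{-1/2}$,
$$\sum_{t=\ell+1}^{2\ell}\mathbb EQ_k(t)\ge c\,\ell\big(\sqrt\ell+\ell v_k^+\big).\tag{8}$$
Indeed, no refresh occurs for $2\ell$ slots with probability at least $(1-\delta)^{2\tau}\ge1/16$. In that case $Q_k(t)\ge S_t^+$, where $S_t$ is a sum of $t$ independent copies of $\xi_k$. Jensen's inequality gives $\mathbb ES_t^+\ge tv_k^+$. Also, $\xi_k$ has variance at least $\operatorname{Var}s_k>0$ and a bounded third moment. The Berry–Esseen theorem thus gives $\mathbb P(S_t\ge\sqrt\ell)\ge c$, and (8) follows.

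*One step.* Let $J=\lfloor c_1/\epsilon\rfloor$, where $c_1\le\mu_{\min}/2$ is a small constant. Consider a state in which $Q_i\le J$ and all slacks are positive, hence at most $\epsilon$. Write $g=-v_i$. A *step* succeeds if all of the following occur:

- The next refresh happens after $t\in[\ell/2,\ell]$ slots and involves exactly one dispatcher, which does not point to $i$.
- At that time $Q_i(t)\le J\le Q_k(t)$ for all $k\ne i$.
- The dispatcher picks $i$.

Success lowers $g$ by $\lambda/m$, lowers no other slack, and leaves $Q_i\le J$.

The first event has probability at least $(\ell/2)\,m(1-x_i)\delta/4\ge(1-x_i)/16$. Given this event and $t$, the queues evolve independently under $WR(x)$. Let $Q^0$ be the same queues started empty. Then $Q_k^0(t)$ increases stochastically with $t$ and has mean at most $C\sqrt t$. If $J\ge1$, then $\epsilon\le\mu_{\min}/2$, and averaging (5) over time gives
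$$\mathbb P(Q_k(t)<J)\le\mathbb P(Q_k^0(t)<J)\le CJ\big(\epsilon+t^{-1/2}\big)\le\tfrac12 .$$
This is trivial for $J=0$. The step therefore succeeds with probability at least
$$c\,(1-x_i)\min_{\ell/2\le t\le\ell}\mathbb P(Q_i(t)\le J).$$

Now $Q_i(t)=\max\{Q_i(0)+S_t,\,Q_i^0(t)\}$, where $S_t$ is the walk of server $i$. The variable $Q_i^0(t)$ is dominated by the $i$th marginal of $\pi_x$. Lemma 2(a) and Chebyshev's inequality give two bounds:
$$\mathbb P(Q_i(t)\le J)\ge\mathbb P(Q_i^0(t)=0)\ge cg,$$
$$\mathbb P(Q_i(t)\le J)\ge1-e^{-c_0g(J+1)}-\frac C{g^2t}.$$
When $g\ge\lambda/(2m)$, the second bound is at least $cg/\epsilon$, because $J+1\ge c_1/\epsilon$ and $t\ge C_\epsilon m^3$.

Finally, $1-x_i=(\lambda-\mu_i+g)/\lambda$ is positive, hence at least $1/m$. It is also at least $cg/\epsilon$. To see this, use $\lambda-\mu_i\ge\mu_{\min}/2$ if $\epsilon\le\mu_{\min}/2$, and $\lambda\ge\mu_i$ otherwise. The success probability is thus at least
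$$c\,(g/\epsilon)^2\ \text{ if }g\ge\frac\lambda{2m},\qquad\text{and}\qquad cg/m\ \text{ in all cases}.\tag{9}$$

*The run.* In steady state $\mathbb E\sum_iU_i=\epsilon$, so Cauchy–Schwarz gives $\mathbb P(U\ne0)\ge c\epsilon^2$. With at least this probability, some queue $i$ is empty at time zero. If some slack is at most $\ell^{-1/2}$ at that time, we apply (8) at once.

Otherwise, we perform steps for server $i$ as long as $g\ge\lambda/(2m)$. Their number $h$ is determined by the initial state, and the $j$th step from the end starts with $g\ge j\lambda/(2m)$. By (9), for some $y\le C\epsilon m$, they all succeed with probability at least
$$\prod_{j=1}^h(j/y)^2=(h!/y^h)^2\ge e^{-2y}.$$

If now $g\le\ell^{-1/2}$, we apply (8). If not, one more step succeeds with probability at least $c/(m\sqrt\ell)$. It leaves $v_i\ge\lambda/(2m)$, and we then apply (8).

There are at most $m$ steps, so everything takes place within $(m+2)\ell$ slots. By stationarity,
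$$(m+2)\,\ell\;\mathbb EW\ge c\,\epsilon^2e^{-C\epsilon m}\,\ell^{3/2}/m^2 .$$
The powers of $m$ are absorbed by increasing $C$ and decreasing $c_\epsilon$. ∎

**Corollary 1.** There are $c,C>0$, independent of $\epsilon$, with the following property. Fix a load $\lambda\ge\mu_{\max}$ and let $\tau\to\infty$. Then $\mathbb EW$ stays bounded if $m\ge C\epsilon^{-1}\log\tau$, and tends to infinity if $m\le c\,\epsilon^{-1}\log\tau$.

## V. Heavy traffic

Near capacity every policy has a large backlog, so we measure how well the queues are balanced. Define, in steady state,
$$D=\mathbb E\big[\max_iQ_i-\min_iQ_i\big],\qquad R=\mathbb E\big[x\cdot Q-\min_iQ_i\big].$$
Thus $R$ is the mean excess of the queue that a job joins over the shortest queue. The product $\lambda R$ is the term that separates LSQ from JSQ in the stability proof of [1], where it is bounded by $O(m\tau)$.

**Theorem 3.** There is $\tau_0$, depending only on $n$ and the service distributions, such that for all $\tau\ge\tau_0$, $m\ge1$ and $\epsilon\le1/(\tau\log\tau)$,
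$$c\Big(\sqrt\tau+\frac\tau m\Big)\le D\le C\Big(\sqrt\tau+\frac\tau m\Big).$$
Moreover, $R\le D\le C(R+1)$.

*Proof.* We take $\tau_0$ large enough that $\epsilon\le\min\{\delta,\mu_{\min}/2\}$. All moments are finite by Lemma 3. Stationarity of $Q$ gives $\mathbb Ev=-\mathbb EU$, so $\mathbb E\sum_iU_i=\epsilon$. The key fact is that near-ties are rare.

**Lemma 8.** Under these assumptions, $\mathbb P(Q_i-Q_k=l)\le C\sqrt\delta$ for all $i\ne k$ and all integers $l$.

*Proof.* Appendix H.

In particular,
$$D\ge\mathbb E|Q_1-Q_2|\ge c\sqrt\tau.\tag{10}$$
We now use the stationarity of four functions.

*The function $|Q|^2$.* Since $|Q'|^2\le|Q+\xi|^2$, we have $\mathbb E[Q\cdot v]\ge-C$. Hence
$$\mu_{\min}D\le\mathbb E\big[\mu\cdot Q-\lambda\min_iQ_i\big]\le\lambda R+C.$$
Clearly $R\le D$, so the last claim of the theorem holds.

*The function $Q\cdot v$.* By (1) and (2),
$$\lambda\delta\,\mathbb E\big[x\cdot Q'-\min_iQ_i'\big]=\mathbb E|v|^2+\mathbb E[U\cdot v].$$
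Also, $R=\mathbb E[x'\cdot Q'-\min_iQ_i']=(1-\delta)\,\mathbb E[x\cdot Q'-\min_iQ_i']$. Therefore
$$\lambda R=(\tau-1)\big(\mathbb E|v|^2+O(\epsilon)\big).\tag{11}$$

*The function $\min_iQ_i$.* Write $b=b(Q)$ and $b'=b(Q')$. Let $\mathcal T$ be the event that $|Q_i-Q_k|\le N$ for some $i\ne k$. Since $N$ is independent of $Q$, Lemma 8 gives $\mathbb E[1+N;\mathcal T]\le C\sqrt\delta$. Outside $\mathcal T$, we have $b'=b$ and the minimum changes by $b\cdot(Q'-Q)$. Thus $0=\mathbb E[b\cdot v]+O(\epsilon+\sqrt\delta)$, and
$$\mathbb E[b'\cdot v]=O(\sqrt\delta).\tag{12}$$

*The function $|v|^2$.* By (2),
$$2\lambda\delta\,\mathbb E[v\cdot(b'-x)]+\lambda^2\,\mathbb E|x'-x|^2=0.$$
Summing the conditionally independent moves of the dispatchers gives
$$\mathbb E|x'-x|^2=\frac{2\delta}m\,\mathbb E[1-b'\cdot x]+O(\delta^2).$$
Substituting $\lambda x=v+\mu$, and using (12) and $|\mathbb Ev|\le\epsilon$, we obtain
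$$\mathbb E|v|^2=\frac{\lambda^2}m\,\mathbb E[1-b'\cdot x]+O(\sqrt\delta).\tag{13}$$

Equations (11) and (13) give $R\le C(\tau/m+\sqrt\tau)$, which proves the upper bound. For the lower bound, note that
$$\lambda(1-b'\cdot x)\ge\lambda-\mu_{\max}-|v|\ge\frac{\mu_{\min}}2-|v|\ge\frac{\mu_{\min}}4-\frac{|v|^2}{\mu_{\min}}.$$
Then (13) gives $\mathbb E|v|^2\ge c/m-C\sqrt\delta$. By (11), $D\ge R\ge c\tau/m-C\sqrt\tau$. Together with (10), this proves the lower bound. ∎

## VI. Local increments

Now keep the same snapshots, but let each dispatcher add the jobs it forwards to its view. In each slot it sends its batch to a shortest queue of the incremented view, as in Algorithm 1 of [1].

**Proposition 1.** Start this policy with empty queues and zero views. For all $m\ge1$ and $\tau\ge2$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EW(t)\ge\frac{\lambda-n\mu_{\min}}{n-1}\cdot\frac\tau m-C\sqrt{\frac\tau m}.$$

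*Proof.* Let server 1 be the slowest. Cut the first $T$ slots of each dispatcher into periods at its refreshes. Consider a period with snapshot $z$ and largest batch $B$, in which $A_k$ jobs are sent to server $k$.

Just before its last batch, the view of server $k$ was at most that of server 1. Hence $A_k\le z_1+A_1+B$, and
$$\sum_kA_k\le nA_1+(n-1)(z_1+B).$$

We sum over all periods and take expectations. The expected number of periods is at most $m+m\delta T$, and the expected sum of all squared batches is at most $CT$. The decision to refresh is independent of the queue lengths that it reveals. By Cauchy–Schwarz,
$$\lambda T\le n\big(\mu_1T+\mathbb EQ_1(T)\big)+(n-1)\Big(m\delta\sum_{t<T}\mathbb EQ_1(t)+C\sqrt{(m+m\delta T)T}\Big).$$

We may assume that the limit superior is finite. Then $\mathbb EQ_1(T)$ is bounded along a subsequence. Dividing by $T$ and letting $T\to\infty$ along it gives the claim. ∎

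## VII. Discussion

**Where the rates are stored.** Each dispatcher needs to remember only one server index. Together these indices form the vector $x$, which settles at a feasible split and then needs very little new information. Increments pull every dispatcher towards an even split and erase this collective memory.

**A fixed message budget.** Let $r=m/\tau$ be the total number of snapshots per slot, and let $r\to0$. By Theorem 1, a number of dispatchers of order $\epsilon^{-1}\log(1/r)$ keeps the backlog bounded. If $\lambda\ge\mu_{\max}$, no fixed number does, although fewer dispatchers would each have fresher views. With increments and $\lambda>n\mu_{\min}$, the backlog is $\Omega(1/r)$ for every $m$.

**Scope.** The limiting backlog is that of a weighted-random policy, so we do not claim to match JSQ. Our constants depend on $n$, and the prefactor $C_\epsilon$ comes from a compactness argument and is not explicit. Theorems 1 and 2 determine the order of the number of dispatchers, but leave a gap between the factors $\sqrt\tau$ and $\tau$.

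## VIII. Conclusion

For LSQ with independent geometric snapshots, equal Poisson loads and light-tailed service, dispatchers can substitute for fresh information at an exponential rate. Order $\epsilon^{-1}\log\tau$ of them keep the backlog bounded with no knowledge of the service rates. This order is optimal when the load is at least the rate of the fastest server.

## IX. Future work

**Single samples.** Our energy function relies on each view being one simultaneous snapshot. We do not know whether Theorem 1 holds when entries are refreshed separately.

**Joint scaling.** Theorem 3 suggests that, with enough dispatchers, heavy-traffic delay optimality persists whenever $\tau=o(\epsilon^{-2})$. Our proof of Lemma 8 does not cover that range.

## Appendix: Proofs of lemmas

### A. Proof of Lemma 1

(a) Each coordinate is a reflected, nondegenerate random walk. It has an invariant law on $\mathbb N$ exactly when $v_i<0$. That law is unique and has mean unused service $-v_i$, whereas $\bar U_i=0$ at infinity. So $\pi_x$ has the stated properties. Under any $\nu$ with these properties, coordinate $i$ is almost surely finite if $v_i<0$ and infinite otherwise. From any initial state, the finite coordinates converge jointly to their product law. Hence $\nu=\pi_x$.

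(b) If $x^k\to x$, every limit point of $\pi_{x^k}$ has the properties in (a), so $\pi_{x^k}\to\pi_x$. The function $b$ is continuous away from $(\infty,\dots,\infty)$, a point that $\pi_x$ does not charge. Thus $\phi$ is continuous, and Brouwer's theorem gives a fixed point $x^\circ$. If $v_i(x^\circ)\ge0$, then $x_i^\circ=\phi_i(x^\circ)=0$. This gives $v_i(x^\circ)=-\mu_i$, a contradiction.

Given $x$, let $S=\{i:x_i>x_i^\circ\}$. Passing from $x^\circ$ to $x$ makes the queues in $S$ stochastically longer and the others stochastically shorter. By independence,
$$\sum_{i\in S}\phi_i(x)\le\sum_{i\in S}\phi_i(x^\circ)=\sum_{i\in S}x_i^\circ.$$
Along a solution, $d=\sum_i(x_i-x_i^\circ)^+$ therefore satisfies $\dot d\le-d$ almost everywhere. Since $|x-x^\circ|\le2d\le2$, this proves both convergence and uniqueness. ∎

### B. Proof of Lemma 2

(a) For small $\alpha$, uniformly in $x$ and $\lambda$, we have $\log\mathbb Ee^{\alpha\xi_i}\le\alpha v_i+C\alpha^2$. For small $c_0$, this is at most $-\alpha g/2$. The tail bound is then the maximal inequality for the exponential supermartingale of the walk.

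Let $a_t$ be the left side of (4). Since $e^{\alpha Q_i'}\le1+e^{\alpha(Q_i+\xi_i)}$, we have $a_{t+1}\le1+e^{-\alpha g/2}a_t$. Iterating gives (4).

(b) Let $p=2\min\{z_i,J\}$ be the slope of $h_J$ at $z_i$. By convexity and integrality,
$$h_J(z_i')-h_J(z_i)\ge p\,(z_i'-z_i)+\mathbf 1\{z_i<J,\ z_i'>z_i\}.$$
The first term has mean at least $pv_i\ge-2J|v_i|$. The arrival rate at server $i$ is at least $\mu_i/2$, so $\mathbb P(\xi_i\ge1)\ge c$. Taking expectations gives (5). ∎

### C. Proof of Lemma 3

Let $Z=Q+\lambda\tau x$, so that $|Z|\ge|Q|$. Expectations below are conditional on the current state. Let $B\sim\operatorname{Bin}(m,\delta)$ count the refreshes in the slot. By (1) and (2),
$$\mathbb E[Z'-Z]=\mathbb E[\lambda b(Q')-\mu+U],\qquad|Z'-Z|\le N+2\lambda\tau B/m.$$
In particular, $\mathbb E|Z'-Z|\le C$ and $\mathbb E|Z'-Z|^2\le C\tau$. We also have $|Z-Q'|\le\lambda\tau+N$ and
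$$Q'\cdot\big(\lambda b(Q')-\mu+U\big)=\lambda\min_iQ_i'-\mu\cdot Q'\le-\frac\epsilon{\mu_\Sigma}\,\mu\cdot Q'.$$
It follows that $\mathbb E|Z'|^2-|Z|^2\le-c\epsilon|Z|+C\tau$. For a suitable $K_\epsilon$, Jensen's inequality then gives $\mathbb E|Z'|-|Z|\le-c\epsilon$ whenever $|Z|\ge K_\epsilon\tau$.

Put $\gamma=\theta L/\tau$ with $\theta$ small, $\omega=4\lambda\theta L/m$ and $\psi(y)=e^y-1-y$. Note that $\gamma\le\theta$, $\omega\le4\lambda\theta$ and $m\delta\omega=4\lambda\gamma$. Using $\mathbb Ee^{\omega B}\le e^{m\delta(\omega+\omega^2)}$, we get
$$\mathbb E\psi(\gamma|Z'-Z|)\le\mathbb E\psi(2\gamma N)+\mathbb E\psi(\omega B)\le C\gamma^2+m\delta\omega^2+4(m\delta\omega)^2\le C\theta\gamma.$$

Since $e^y\le1+y+\psi(|y|)$, for $\theta$ a small multiple of $\epsilon$ the function $V=e^{\gamma|Z|}$ satisfies
$$\mathbb EV'\le(1-c_\epsilon\gamma)V+C\gamma e^{\gamma K_\epsilon\tau}.$$
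Its sublevel sets are finite, so a stationary distribution exists. Under every stationary distribution, this drift inequality bounds the mean of $V$ by $C_\epsilon e^{\gamma K_\epsilon\tau}$. Markov's inequality gives the tail bound. ∎

### D. Proof of Lemma 4

Let $w_i=v_i\mathbf 1\{q_i>0\}$. By (F1) and (F2), almost everywhere
$$\dot q=w,\qquad\dot v=\lambda\beta-\mu-v,\qquad\beta\cdot\dot q=\frac d{dt}\min_iq_i.$$
Define the potential and the energy by
$$V=\mu\cdot q-\lambda\min_iq_i\ge0,\qquad H=\tfrac12|w|^2+V.$$

*The energy decreases.* If $q_i(t)=0$ at a time $t>0$, then $v_i(t)\le0$, because $\dot q_i\ge v_i$ and $v$ is continuous. If an interval on which $q_i>0$ begins at that time, then also $v_i(t)\ge0$. So every excursion of $q_i$ from zero that begins at a positive time begins with $v_i=0$.

For $0<t_1<t_2$, integrate $v_i\dot v_i$ over each component of $\{t\in(t_1,t_2):q_i(t)>0\}$ and sum. This gives
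$$\tfrac12w_i(t_2)^2-\tfrac12w_i(t_1)^2\le\int_{t_1}^{t_2}w_i\dot v_i\,dt.$$
Since $w\cdot\dot v=-\dot V-|w|^2$, we conclude that
$$H(t_2)+\int_{t_1}^{t_2}|w|^2dt\le H(t_1).$$
Thus $H$ is nonincreasing at positive times, and $\int|w|^2dt\le C(1+K)$.

*The energy becomes small.* The function $F=\frac12|q|^2+q\cdot v$ satisfies $F\ge-C$ and $\dot F=|w|^2-V$. Hence $\int V\,dt\le C(1+K)^2$, and the same bound holds for $\int H\,dt$. By monotonicity, $H(t)\le C(1+K)^2/t$.

*The queues empty.* After a time $T_1(K,\epsilon)>0$, we therefore have $|w|<\epsilon/n$. At every time some $v_i$ is at most $-\epsilon/n$, so after $T_1$ that queue must be zero. Thus $\min_iq_i=0$ from then on. By (F1), $\dot x_k=-x_k$ while $q_k>0$.

No new excursion can begin after $T_1$, since it would start with $v_k=0$ and $v_k$ would then decrease. An excursion already in progress satisfies
$$q_k(t)\le q_k(T_1)+\lambda-\mu_k(t-T_1),\qquad q_k(T_1)\le H(T_1)/\mu_k.$$
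So $q=0$ after a time that depends only on $K$ and $\epsilon$. From then on, (F3) and Lemma 1(b) apply. ∎

### E. Proof of Lemma 5

Let $f_1,f_2,\dots$ be dense in $C(\Omega)$. Consider the martingales
$$M^Q(t)=\delta\Big(Q(t)-Q(0)-\sum_{u<t}\big[v(u)+\bar U(Q(u),x(u))\big]\Big),\qquad M^x(t)=\sum_{u<t}\chi(u),$$
$$M^l(t)=\delta\sum_{u<t}\big[f_l(Q(u+1))-P_{x(u)}f_l(Q(u))\big].$$
Let $\mathcal A_k$ be the event that $M^Q,M^x,M^1,\dots,M^k$ all have norm at most $1/k$ up to time $(T+2)\tau$.

The increments of $M^Q$ and $M^l$ are $\delta$ times variables with bounded conditional exponential moments. The increments of $M^x$ satisfy (3). The exponential maximal inequality gives $\mathbb P(\mathcal A_k^c)\le C_ke^{-c_kL}$.

We claim that, for some $k$, every path in $\mathcal A_k$ with $\tau\ge k$ and $|Q(0)|\le K\tau$ satisfies the conclusion of the lemma, whatever $m$ is. This suffices, since the case $\tau<k$ is absorbed into the constant.

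Suppose not, and choose a violating path for each $k$. The rescaled paths $(\delta Q(\lfloor\tau t\rfloor),x(\lfloor\tau t\rfloor))$ are within $o(1)$ of uniformly Lipschitz functions. Along a subsequence, on $[0,T+2]$:

- They converge uniformly to a Lipschitz path $(q,x)$.
- The functions $b(Q(\lfloor\tau t\rfloor))$ converge weak-$*$ to some $\beta$.
- The occupation measures of $Q(\lfloor\tau t\rfloor)$ on $[0,T+2]\times\Omega$ converge weakly to a measure $dt\,\nu_t(dz)$.

The martingales vanish in the limit. So for almost every $t$,
$$\dot x=\beta-x,\qquad\dot q=v+\int\bar U(z,x)\,\nu_t(dz),\qquad\nu_tP_{x(t)}=\nu_t.$$

If $q_i(t)>\min_jq_j(t)$, then queue $i$ is eventually not shortest anywhere in a neighbourhood of $t$. This gives (F1). Almost everywhere on $\{q_i>0\}$, the law $\nu_t$ is carried by $\{z_i=\infty\}$. This gives (F2).

Almost everywhere on $\{q=0\}$ we have $\dot q=0$, so Lemma 1(a) gives $\nu_t=\pi_{x(t)}$. Setting $b=0$ at $(\infty,\dots,\infty)$ makes each $b_i$ lower semicontinuous. Hence $\beta_i\ge\int b_i\,d\nu_t=\phi_i(x)$ almost everywhere on this set. Both sides sum to one over $i$, which gives (F3).

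The limit is therefore a fluid solution. Lemma 4 and uniform convergence contradict the choice of the paths. ∎

### F. Proof of Lemma 6

Take $\eta\le\mu_{\min}/(2\mu_\Sigma)$ and $\kappa=\mu_{\min}/(4\mu_\Sigma)$. Then $v_i\ge-\eta\epsilon$ implies $v_i\ge-\mu_i/2$ and $x_i\ge2\kappa$. Since all $v_k\le0$,
$$P_x|z|^2-|z|^2\le2z\cdot v+C\le-2\epsilon\min_kz_k+C.$$
Moreover, $b_i(z)\le\mathbf 1\{z_i<J\}+\min_kz_k/J$. With $C$ the constant in (5), put
$$G_i(z)=\frac{|z|^2}{2\epsilon J}-Ch_J(z_i),\qquad J=\Big\lceil\frac1{\epsilon\sqrt\eta}\Big\rceil.$$
These two inequalities and (5) give
$$b_i(z)-\big(G_i(z)-P_xG_i(z)\big)\le C\Big(J\eta\epsilon+\frac1{\epsilon J}\Big)\le C\sqrt\eta.$$
Choosing $\eta$ so that $C\sqrt\eta\le\kappa$ proves (7).

If $v_i(x^\circ)\ge-\eta\epsilon$, then integrating (7) against $\pi_{x^\circ}$ gives $\kappa=\phi_i(x^\circ)-x_i^\circ+\kappa\le0$, which is impossible. ∎

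### G. Proof of Lemma 7

Fix $i$, and consider the event that $\sigma\le T\tau$ and $v_i(\sigma)>-\eta\epsilon/2$. Let $t_0<\sigma$ be the last time with $v_i<-\eta\epsilon$. Then $x_i(\sigma)-x_i(t_0)\ge y$, where $y=\eta\epsilon/(2\lambda)$. Inequality (7) applies at all times strictly between $t_0$ and $\sigma$.

Put $\zeta(t)=\chi_i(t)-\kappa\delta$. Define $\Lambda(0)=0$ and $\Lambda(t+1)=[\Lambda(t)+\zeta(t)]^+$, and let
$$\Gamma(t)=\sum_{u<t\wedge\sigma}\big[G_i(Q(u+1))-P_{x(u)}G_i(Q(u))\big].$$
Summing (2), and then summing (7), gives
$$y\le\Lambda(\sigma)+2\delta+\delta\sum_{t_0<t<\sigma}\big[b_i(Q(t))-x_i(t)+\kappa\big]\le\max_{t\le T\tau}\Lambda(t)+\mathcal E,$$
where
$$\mathcal E=2\delta\Big(1+\max_{t\le\sigma\wedge T\tau}|G_i(Q(t))|+\max_{t\le T\tau}|\Gamma(t)|\Big).$$

*The error term.* By (4), $\mathbb E[e^{\alpha(Q_k(t)-Q_k(0))};t\le\sigma]\le C_\epsilon$ for every $k$, where $\alpha=c_0\eta\epsilon/2$. Since $|Q(0)|\le\tau^{1/8}$, the variables $G_i(Q(t))\mathbf 1\{t\le\sigma\}$ have $L^{16}$ norm at most $C_\epsilon\tau^{1/4}$. So do the increments of the martingale $\Gamma$.

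The first maximum in $\mathcal E$ thus has $L^{16}$ norm at most $C_{\epsilon,T}\tau^{5/16}$. By Burkholder's inequality, the second has norm at most $C_{\epsilon,T}\tau^{3/4}$. Hence $\|\mathcal E\|_{16}\le C_{\epsilon,T}\tau^{-1/4}$, and
$$\mathbb P(\mathcal E\ge y/2)\le C_{\epsilon,T}\tau^{-4}.$$

*The refresh noise.* Given the past, (3) gives $\mathbb Ee^{\kappa m\zeta(t)}\le1$, and (2) gives $\mathbb E|\zeta(t)|\le3\delta$. We also have
$$e^{\kappa m\Lambda(t+1)}\le e^{\kappa m(\Lambda(t)+\zeta(t))}+\kappa m|\zeta(t)|.$$
Thus $e^{\kappa m\Lambda(t)}+3m\delta(T\tau-t)$ is a nonnegative supermartingale for $t\le T\tau$. Consequently
$$\mathbb P\Big(\max_{t\le T\tau}\Lambda(t)\ge y/2\Big)\le(1+3mT)\,e^{-\kappa my/2}\le C_{\epsilon,T}\,e^{-c\epsilon m},$$
where $c=\kappa\eta/(8\mu_\Sigma)$ does not depend on $\epsilon$. A union bound over $i$ finishes the argument. ∎

### H. Proof of Lemma 8

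Let $\mathsf H$ denote Shannon entropy, which is finite for all variables below. Put $Y=Q+\xi$, and split a stationary slot into three stages:
$$(Q,x)\to(Y,x)\to(Q',x)\to(Q',x').$$
The three changes in entropy sum to zero. We show that the last two stages lose little entropy, so the first can gain only little.

*Refreshes.* Fix $Q'$. Let $\mathcal K$ be the refresh kernel on the count vectors $mx$, and let $\upsilon$ be the uniform law on these vectors. The law $\upsilon$ is a mixture of $\operatorname{Multinomial}(m,p)$ laws, with $p$ uniform on $\Delta$.

The kernel replaces $p$ by $(1-\delta)p+\delta b(Q')$, which is uniform on a subset of $\Delta$ of relative volume $(1-\delta)^{n-1}$. Hence $\upsilon\mathcal K\le(1-\delta)^{-(n-1)}\upsilon$. By the data-processing inequality, every law $\nu$ satisfies
$$\mathrm{KL}(\nu\mathcal K\,\|\,\upsilon)\le\mathrm{KL}(\nu\mathcal K\,\|\,\upsilon\mathcal K)+2n\delta\le\mathrm{KL}(\nu\,\|\,\upsilon)+2n\delta.$$
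Taking for $\nu$ the conditional law of $mx$ given $Q'$, we obtain $\mathsf H(Q',x')\ge\mathsf H(Q',x)-2n\delta$.

*Unused service.* Since $Y=Q'-U$, we have $\mathsf H(Q',x)\ge\mathsf H(Y,x)-\mathsf H(U)$. Each $U_i$ has mean at most $\epsilon$, and the geometric law maximizes entropy on $\mathbb N$ for a given mean. Thus $\mathsf H(U)\le C\epsilon\log(1/\epsilon)\le C\delta$.

*Arrivals and service.* It follows that $\mathsf H(Y,x)-\mathsf H(Q,x)\le C\delta$. Write $Y=\tilde Y-s_ie_i$, where $e_i$ is the $i$th unit vector and $s_i$ is independent of $(\tilde Y,x)$. Given $x$, the vector $\tilde Y$ is $Q$ plus independent noise, so $\mathsf H(\tilde Y,x)\ge\mathsf H(Q,x)$. The mutual information therefore satisfies
$$I(s_i;Y_i-Y_k)\le I(s_i;Y,x)=\mathsf H(Y,x)-\mathsf H(\tilde Y,x)\le C\delta.$$

Let $f$ be the mass function of $\tilde Y_i-\tilde Y_k$. Fix two atoms of $s_i$, at distance $d\ge1$. The corresponding conditional laws of $Y_i-Y_k$ are translates of $f$. By Pinsker's inequality, each is within $C\sqrt\delta$ of the unconditional law in $\ell_1$. So
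$$\sum_l|f(l+d)-f(l)|\le C\sqrt\delta.$$

Telescoping along $l,l+d,l+2d,\dots$ gives $\max_lf(l)\le C\sqrt\delta$. The same bound holds for the law of $Y_i-Y_k$, which is a mixture of translates of $f$. Finally, $Q'$ has the same law as $Q$, and $\mathbb P(Q'\ne Y)\le\epsilon\le\delta$. ∎
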